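# Decentralized Open-Loop Control without Agreement: Optimal Permissiveness for Regular Specifications Is Computable for Two Controllers but Not for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local controllers that cannot communicate can enforce a regular specification by agreeing beforehand on one of its words. We study how much of the specification can be retained without such an agreement. The controllers are open-loop, have finite input sets and know the horizon. Their permissiveness is the exponential growth rate of the number of joint input words they allow.

For two controllers and any regular language of admissible inputs, the optimal permissiveness is computable to any precision and is approached by controllers that repeat a finite block code. The same holds for any number of controllers if the language is prefix-closed or definable in linear temporal logic. For three controllers and general regular languages, it is uncomputable: it encodes the sofic value of a subgroup test, whose uncomputability underlies the disproof of the Aldous–Lyons conjecture.

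The positive results transfer, up to any positive accuracy margin, to incrementally stable networks with computable data. In the temporal logic case the hypothesis is then placed on the specification relaxed by the tolerance. The negative result holds on every incrementally stable network in which three controllers have a choice of input and distinct inputs produce distinct next states.

## 1. Introduction

A supervisor should exclude the behaviors that violate a specification and leave the remaining choices open, so that they can serve other objectives. The second requirement becomes difficult when control is divided among several units [2]. Choices that are harmless separately may violate the specification when they are made at the same time [3].

Pola, Pepe and Di Benedetto [1] showed how open-loop local controllers can enforce a regular specification on an incrementally stable network within a prescribed accuracy. Their controllers agree offline on a single word of the specification, and they identify this agreement as the one limitation of decentralization. They also note that it is unnecessary when the specification is a product of local specifications. This raises the question studied here: *how large a part of a general specification can be enforced without agreement, and can that part be computed?*

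Without agreement, the allowed input words form a Cartesian product over the controllers. For a language $K$ of admissible joint inputs, let $h(K)$ be the exponential growth rate of the largest such product inside $K$. We prove the following for regular $K$.

1. **Two controllers.** The number $h(K)$ is computable. Block controllers with block length at most $k$ come within $O(1/k)$ of it, with an explicit constant depending on the automaton (Theorem 4.3).
2. **Any number of controllers.** If $K$ is prefix-closed or quasi-aperiodic, then $h(K)$ is computable and is approached by block controllers (Theorem 4.4). The second class includes linear temporal logic on finite words.
3. **Three controllers.** No algorithm computes $h(K)$ to a requested precision for all regular $K$ (Corollary 5.2). Languages defined by a constraint on each letter and by counters modulo a prime already have this difficulty.

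Theorem 4.5 and Corollary 5.3 give the corresponding results for networks.

Undecidability is familiar in decentralized control of discrete-event systems [5, 6]. The closest result there concerns the existence of a nonempty decomposable sublanguage under asynchronous composition [4]. In the synchronous setting of [1] that question is trivial, since every single word is a product. Covers and separators made of products have been studied for regular languages in communication complexity [9, 10] and in automata theory [7, 8]. Independence entropy [11] measures subsets that are products over time instead of over controllers. To our knowledge, these works determine neither the growth rate of the largest product nor whether it can be approximated.

Several ingredients are borrowed. The reduction for three controllers uses the Kneser theorem for codes of Mirandola and Zémor [14]. Uncomputability then comes from the theorem of Bowen, Chapman, Lubotzky and Vidick [12, 13]. The proof for two controllers conditions one controller on its past and the other on its future, a device familiar from information theory [15]. We also use Schützenberger's cancellation argument [16], abstractions built from recent inputs [17], and the standard pigeonhole argument over scales.

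Section 2 formulates the problem, and Section 3 relates networks to regular input languages. Section 4 contains the design results. Section 5 treats three controllers. Section 6 compares with centralized control, Section 7 gives an example and Section 8 concludes. Notation and the two external theorems used in Section 5 are in the Appendix.

## 2. Networks of control systems and problem formulation

Consider a network $\Sigma$ of systems

$$
x_i(t+1)=f_i(x(t),u_i(t)),\qquad u_i(t)\in U_i,\quad i\in[1;N],
$$

with continuous $f_i$ and finite $U_i$. We write $x(t+1)=f(x(t),u(t))$ and $U=U_1\times\dots\times U_N$, and we fix the initial state $x_0$.

**Assumption 2.1.** There are a compact set $\mathcal X\ni x_0$ with $f(\mathcal X\times U)\subseteq\mathcal X$ and a sequence $\mu_k\to0$ with the following property. Two trajectories that start in $\mathcal X$ and receive the same $k$ inputs end within distance $\mu_k$ of each other.

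The incremental stability hypotheses of [1] imply this assumption, as shown in the Appendix.

Let $Y_Q$ be a finite set of states and $L_Q\subseteq Y_Q^*$ a regular specification. An input word $u\in U^T$ is *admissible within accuracy* $\theta$ if some $q_0\cdots q_T\in L_Q$ satisfies $\|x(t)-q_t\|\le\theta$ for all $t\in[0;T]$. Let $K_\theta\subseteq U^*$ be the language of admissible words.

For a known horizon $T$, an open-loop local controller is described by the set $B_i\subseteq U_i^T$ of words it allows. Its memory is unrestricted. The controllers choose separately, so the network may receive any word of

$$
B=B_1\times\dots\times B_N\subseteq U^T .
$$

A nonempty set of this form is called a *box* of length $T$. A concatenation of boxes is again a box.

**Definition 2.2.** For $K\subseteq U^*$, let $\beta_T(K)$ be the largest cardinality of a box in $K\cap U^T$, or $1$ if there is none. The *optimal permissiveness* of $K$ is

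$$
h(K)=\limsup_{T\to\infty}\frac1T\log\beta_T(K).
$$

**Problem 2.3.** Given $\Sigma$, $L_Q$ and rationals $0<\theta<\theta'$ and $\varepsilon>0$, compute a number $\hat h$ such that

$$
h(K_\theta)-\varepsilon\le\hat h\le h(K_{\theta'}).\tag{1}
$$

If $\hat h>0$, also find local controllers that attain the rate $\hat h$ within accuracy $\theta'$.

We call the data *effective* if $f$, $x_0$ and $(\mu_k)$ are given as computable objects and the points of $Y_Q$ are rational. Regular languages are given by automata.

## 3. Approximating networks by regular languages

A regular language $L$ is *quasi-aperiodic* if there are $d,n\ge1$ such that

$$
uv^nw\in L\iff uv^{n+1}w\in L
$$

for all words $u,v,w$ with $|v|$ divisible by $d$. The case $d=1$ gives the star-free languages, which are those definable in linear temporal logic on finite words [16, 19].

A state may be close to several points of $Y_Q$. We therefore introduce the *relaxed specification* $\tilde L_Q$. It consists of the words $Z_0\cdots Z_T$ of subsets of $Y_Q$ for which some $q_0\cdots q_T\in L_Q$ has $q_t\in Z_t$ for all $t$.

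The language $\tilde L_Q$ is regular. It is star-free when $L_Q$ is a finite union of concatenations of sets $Y$ and $Y^*$ with $Y\subseteq Y_Q$, as in reach–avoid and sequencing tasks. It is quasi-aperiodic for the periodic specification $\mathbf q\mathbf q^*$ of [1], with $d=|\mathbf q|$.

**Proposition 3.1.** *Under Assumption 2.1, from effective data one can construct a regular $K$ with $K_\theta\subseteq K\subseteq K_{\theta'}$. It is prefix-closed if $L_Q$ is, and quasi-aperiodic if $\tilde L_Q$ is.*

*Proof.* Put $\eta=(\theta'-\theta)/2$ and find $k$ with $\mu_k<\eta/2$. For every input word $v$ of length at most $k$, compute a rational point $\xi(v)$ within $\eta/2$ of the state reached from $x_0$ under $v$. Set

$$
Z(v)=\{q\in Y_Q:\|\xi(v)-q\|\le\theta+\eta\}.
$$

Given $u\in U^T$, let $v_t$ consist of the last $\min(t,k)$ inputs before time $t$. Declare $u\in K$ if $Z(v_0)\cdots Z(v_T)\in\tilde L_Q$. This language is regular, and it is prefix-closed if $L_Q$ is. Both inclusions follow from $\|x(t)-\xi(v_t)\|\le\eta$.

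The words of subsets produced by $uv^{k+n}w$ and $uv^{k+n+1}w$ have the forms $u'v'^{\,n}w'$ and $u'v'^{\,n+1}w'$ with $|v'|=|v|$. This proves the last assertion. ∎

Conversely, every regular input language occurs when the inputs can be read from the trajectory.

**Assumption 3.2.** For every $x\in\mathcal X$, the map $u\mapsto f(x,u)$ is injective.

**Proposition 3.3.** *Under Assumptions 2.1 and 3.2, there are a rational $\theta>0$, a finite set $Y_Q$ of rational points, and an algorithm that turns any regular $K\subseteq U^*$ into a regular $L_Q\subseteq Y_Q^*$ with $K_\theta=K_{2\theta}=K$.*

*Proof.* By compactness, choose $\theta$ so that $\|f(x,u)-f(x',u')\|>4\theta$ whenever $u\ne u'$ and $x,x'\in\mathcal X$ satisfy $\|x-x'\|\le4\theta$. Choose $Y_Q$ so that every point of $\mathcal X$ is within $\theta$ of it.

Give the pair $(q,q')$ the label $u$ if some $x\in\mathcal X$ satisfies $\|x-q\|\le2\theta$ and $\|f(x,u)-q'\|\le2\theta$. Each pair has at most one label, and the finite table of labels does not depend on $K$. Let $L_Q$ consist of the words whose consecutive pairs have labels spelling a word of $K$. Then $K\subseteq K_\theta\subseteq K_{2\theta}\subseteq K$. ∎

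## 4. Decentralized control design

### 4.1. Block controllers

Fix a regular $K\subseteq U^*$. Let its minimal complete deterministic automaton have state set $S$, initial state $s_0$ and accepting set $F$. Write $P\cdot D$ for the set of states reached from $P\subseteq S$ by words of $D$. Put

$$
\kappa=2^{|S|},\qquad c_U=\log|U|.
$$

A set $P\subseteq S$ is *useful* if $s_0\cdot v\in P$ and $P\cdot v'\subseteq F$ for some words $v,v'$. A *loop* is a box $D$ of length $m\ge1$ with $P\cdot D\subseteq P$ for some useful $P$. Its *rate* is $(\log|D|)/m$.

For a loop, every $vD^jv'$ is a box in $K$. Controller $i$ applies its component of $v$, then any $j$ words from $D_i$, and then its component of $v'$. These *block controllers* need only finite memory, apart from counting up to the horizon.

Let $h_k$ be the largest rate of a loop of length at most $k$, or $0$ if there is none. It is found by a finite search, is nondecreasing in $k$, and satisfies $h_k\le h(K)$.

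**Lemma 4.1.** *Let $P_0,\dots,P_L$ be useful, and let $D_0,\dots,D_{L-1}$ be boxes of length $m$. Suppose that $P_l\cdot D_l\subseteq P_{l+1}$ for all but $\nu$ indices $l$. Then*

$$
\sum_l\log|D_l|\le Lm\,h_{\kappa m}+(\nu+1)\kappa m c_U .
$$

*Proof.* The nonexceptional steps form at most $\nu+1$ walks on the subsets of $S$. From each walk, repeatedly remove a closed subwalk of at most $\kappa$ steps, until fewer than $\kappa$ steps remain. The boxes of a removed subwalk concatenate to a loop of length at most $\kappa m$. At most $(\nu+1)\kappa$ steps are left, including the exceptional ones, and each contributes at most $mc_U$. ∎

### 4.2. Two controllers

A controller may correlate its inputs at distant times, so a box need not be a concatenation of shorter boxes. With two controllers it can be *replaced* by such a concatenation, at a cost independent of its length.

**Lemma 4.2.** *Let $N=2$, and let $B$ be a box of length $m+n$ with $P\cdot B\subseteq P''$. There are a set $P'\subseteq S$ and boxes $D,D'$ of lengths $m,n$ such that*

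$$
P\cdot D\subseteq P',\qquad P'\cdot D'\subseteq P'',\qquad |D|\,|D'|\ge4^{-|S|}|B|.
$$

*Proof.* Write the words of $B_1$ as $ac$ and those of $B_2$ as $bd$, with $|a|=|b|=m$. For a prefix $a$ occurring in $B_1$ and a suffix $d$ occurring in $B_2$, define

$$
X_a=\{c:ac\in B_1\},\qquad Y_d=\{b:bd\in B_2\},\qquad R(a,d)=P\cdot(\{a\}\times Y_d).
$$

For all $b\in Y_d$ and $c\in X_a$, the pair $(ac,bd)$ belongs to $B$. Hence

$$
R(a,d)\cdot(X_a\times\{d\})\subseteq P''.\tag{2}
$$

Given $(a,d)$, put $P'=R(a,d)$ and

$$
X'=\{a':R(a',d)=P'\},\qquad Y'=\{d':R(a,d')=P'\},
$$

where $a'$ and $d'$ range over occurring prefixes and suffixes. Let $D=X'\times Y_d$ and $D'=X_a\times Y'$. Then $P\cdot D\subseteq P'$ by definition. Applying (2) to each $(a,d')$ with $d'\in Y'$ gives $P'\cdot D'\subseteq P''$.

Now choose $ac$ and $bd$ independently and uniformly. Then

$$
\mathbb E\log|X_a|=H(c\mid a),\qquad \mathbb E\log|Y_d|=H(b\mid d).
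$$

The set $X'$ contains $a$ and is determined by $(d,P')$. Since $a$ and $d$ are independent,

$$
\mathbb E\log|X'|\ge H(a\mid d,P')\ge H(a)-|S|.
$$

In the same way, $\mathbb E\log|Y'|\ge H(d)-|S|$. Adding the four terms gives

$$
\mathbb E\log(|D|\,|D'|)\ge\log|B|-2|S|.
$$

Some choice of $(a,d)$ attains this bound. ∎

**Theorem 4.3.** *If $N=2$ and $K$ is regular, then for every $m\ge1$,*

$$
h_{\kappa m}\le h(K)\le h_{\kappa m}+\frac{2|S|}{m}.
$$

*Proof.* Let $B\subseteq K$ be a box of length $T=Lm+n$, with $1\le n\le m$. Start from $P_0=\{s_0\}$ and $P''=F$, and apply Lemma 4.2 $L$ times, each time to the remaining part.

This yields boxes $D_l$ of length $m$ with $P_l\cdot D_l\subseteq P_{l+1}$, followed by a box of length $n$ that maps $P_L$ into $F$. All these boxes are nonempty, so every $P_l$ is useful. Moreover,

$$
\log|B|\le\sum_l\log|D_l|+2|S|L+mc_U.
$$

Apply Lemma 4.1 with $\nu=0$, divide by $T$, and let $T\to\infty$. ∎

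### 4.3. Any number of controllers

Lemma 4.2 assigns one direction of time to each controller. For more controllers we use the structure of the language instead.

**Theorem 4.4.** *Let $N$ be arbitrary, and let $K$ be regular and either prefix-closed or quasi-aperiodic. From its automaton and a rational $\varepsilon>0$, one can compute $k$ such that $h_k\le h(K)\le h_k+\varepsilon$.*

*Proof.* Fix an integer $r\ge2$. Let $B\subseteq K$ be a box of large length $T$, let $\mathbf u$ be uniform on $B$, and let $\mathbf u_{<t}$ be its prefix of length $t$. Terms written $O(1)$ are independent of $T$ and $B$.

**Prefix-closed languages.** Define

$$
k_0=1,\qquad m_j=r|U|^{k_j},\qquad k_{j+1}=k_j+m_j,\qquad J=r|S|.
$$

For a prefix $v$ of a word of $B$ with $|v|+k\le T$, let $C_k(v)$ be the set of $c\in U^k$ such that $vc$ is again such a prefix. This is a box whose $i$th factor depends only on $v_i$. Put

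$$
P_{t,k}=\{s\in S:s\cdot C_k(\mathbf u_{<t})\subseteq F\}.
$$

By prefix closure, $P_{t,k}$ is nonincreasing in $k$, contains $s_0\cdot\mathbf u_{<t}$, and is contained in $F$. In particular, it is useful.

For each $t\le T-k_J$, at most $|S|$ indices $j<J$ satisfy $P_{t,k_j}\ne P_{t,k_{j+1}}$. Average first over $j$ and then over residues modulo $m_j$. We obtain $k=k_j$, $m=m_j$ and a full residue class $t_0<\dots<t_{L-1}$ in $[0;T-k_J]$ for which the expected number of indices $l$ with

$$
P_{t_l,k}\ne P_{t_l,k+m}\tag{3}
$$

is at most $L/r$. Set $t_L=t_{L-1}+m$ and

$$
D_l=\{c\in C_m(\mathbf u_{<t_l}):C_k(\mathbf u_{<t_l}c)=C_k(\mathbf u_{<t_{l+1}})\}.
$$

Equality of boxes is checked factor by factor, so $D_l$ is a box. Also

$$
D_l\,C_k(\mathbf u_{<t_{l+1}})\subseteq C_{m+k}(\mathbf u_{<t_l}).
$$

Therefore $P_{t_l,k}\cdot D_l\subseteq P_{t_{l+1},k}$ unless (3) holds.

The box $D_l$ contains the actual block $\mathbf b_l$ of $\mathbf u$ between $t_l$ and $t_{l+1}$. It is determined by $\mathbf u_{<t_l}$ together with one subset of $U^k$. Thus

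$$
H(\mathbf b_l\mid\mathbf u_{<t_l})\le\mathbb E\log|D_l|+|U|^k=\mathbb E\log|D_l|+m/r.
$$

The blocks cover all but $O(1)$ positions. The chain rule and Lemma 4.1 now give

$$
\log|B|\le T\left(h_{\kappa m_J}+\frac{1+\kappa c_U}{r}\right)+O(1).\tag{4}
$$

**Quasi-aperiodic languages.** Let $\varphi(v)$ be the transformation of $S$ induced by $v$. For some $d$ and $n$, which can be found by search, the finite monoid

$$
\mathcal M=\{\varphi(v):d\text{ divides }|v|\}
$$

satisfies $g^n=g^{n+1}$ for all $g$. Write $\mathcal I(g)=\mathcal Mg\mathcal M$ for the ideal generated by $g$. We need the following classical fact:

$$
\begin{gathered}
g,g'\in a\mathcal M\cap\mathcal Mb\ \text{ and }\ \mathcal I(g)=\mathcal I(g')=\mathcal I(a)=\mathcal I(b)\\
\text{imply }\ g=g'.
\end{gathered}\tag{5}
$$

To prove it, note that $z=yzy'$ implies $z=y^nzy'^{\,n}=y^nzy'^{\,n+1}=zy'$. Write $g=ac$ and $a=ygy'$. Then $a=ya(cy')$, so $a=gy'$, and hence $g'\in g\mathcal M$. Symmetrically, $g\in\mathcal Mg'$. Write $g'=gv$ and $g=wg'$. Then $g=wgv$, so $g=gv=g'$.

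Now put $k_0=d$, $J=r^2|\mathcal M|$, and

$$
m_j=rk_j,\qquad \tau_j=\frac1{rN|U|^{m_j}},\qquad k_{j+1}=r|\mathcal M|\tau_j^{-N}m_j.
$$

Ignore the last $T\bmod k_J$ letters of $\mathbf u$, and cut the rest into nested windows of lengths $k_0,\dots,k_J$. The ideal generated by a window contains the ideal of every window enclosing it, and a chain of ideals has at most $|\mathcal M|$ strict inclusions. So there is $j<J$ with this property: the expected fraction of $k_j$-windows whose ideal differs from that of the enclosing $k_{j+1}$-window is at most $r^{-2}$.

Write $k=k_j$, $m=m_j$ and $\tau=\tau_j$. Cut each $k_{j+1}$-window into blocks $\mathbf b_l$ of length $m$. Given the past, the $N$ components of $\mathbf b_l$ are independent. Let $E_l$ be the box of words all of whose components have conditional probability at least $\tau$. Every word of $E_l$ has conditional probability at least $\tau^N$.

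Let $g$ be the value under $\varphi$ of the enclosing $k_{j+1}$-window. Call block $l$ *good* if:

- (a) its first and last $k$-windows both generate $\mathcal I(g)$;
- (b) $\mathbf b_l\in E_l$;
- (c) $g\in\mathcal I(\varphi(c))$ for every $c\in E_l$.

Each condition fails for an expected fraction at most $1/r$ of the blocks. For (a) this follows from the choice of $j$. For (b) the failure probability is at most $N|U|^m\tau=1/r$.

For (c), fix a $k_{j+1}$-window and an element $g_0\in\mathcal M$. Call a block *risky* if $g_0\notin\mathcal I(\varphi(c))$ for some $c\in E_l$, and *fatal* if $g_0\notin\mathcal I(\varphi(\mathbf b_l))$. Riskiness is determined by the past, and a risky block is fatal with conditional probability at least $\tau^N$. Hence the expected number of risky blocks with no earlier fatal block in the window is at most $\tau^{-N}$. When $g=g_0$, no block of the window is fatal. Summing over $g_0$ bounds the expected number of failures of (c) in the window by $|\mathcal M|\tau^{-N}$, which is $1/r$ of its number of blocks.

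For a good block, let $D_l$ be the box of words in $E_l$ that share their first $k$ and last $k$ letters with $\mathbf b_l$. For $c\in D_l$, conditions (a) and (c) give $\mathcal I(\varphi(c))=\mathcal I(g)$. Thus $\varphi(c)=\varphi(\mathbf b_l)$ by (5). For every other block, let $D_l=\{\mathbf b_l\}$.

Lemma 4.1 now applies with $\nu=0$, taking for the $P_l$ the singletons along the accepting run of $\mathbf u$. Revealing whether a block is good, together with its two end windows, shows that

$$
H(\mathbf b_l\mid\text{past})\le1+2kc_U+\Pr[\text{not good}]\,mc_U+\mathbb E\log|D_l|.
$$

Summing over the blocks, we obtain

$$
\log|B|\le T\left(h_{\kappa m_J}+\frac{1+5c_U}{r}\right)+O(1).\tag{6}
$$

In (4) or (6), choose $r$ so that the fraction is at most $\varepsilon$, and let $T\to\infty$. ∎

We can now state the design result for networks.

**Theorem 4.5.** *Suppose that Assumption 2.1 holds and the data are effective. An algorithm solves Problem 2.3 with block controllers in each of these cases:*

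1. *$N=2$ and $L_Q$ is any regular language;*
2. *$N$ is arbitrary and $L_Q$ is regular and prefix-closed;*
3. *$N$ is arbitrary and $\tilde L_Q$ is quasi-aperiodic.*

*Proof.* Construct $K$ by Proposition 3.1. Theorem 4.3 or 4.4 provides $k$ with $h(K)\le h_k+\varepsilon$. Return $\hat h=h_k$ and, if it is positive, a loop attaining it. Then (1) follows from $K_\theta\subseteq K\subseteq K_{\theta'}$. ∎

## 5. Uncomputability for three controllers

With three controllers, a specification can force every nearly optimal box to encode permutations of the time instants that nearly satisfy prescribed relations. We use this to simulate subgroup tests [12].

A *subgroup test* $\mathcal T$ consists of a finite nonempty set $\Gamma$ of generators, a finite subset $W$ of the free group on $\Gamma$, an integer $M\ge1$, and a score $g:2^W\to[0;M]$. Its *sofic value* is

$$
\operatorname{val}(\mathcal T)=\sup\ \frac1{M|I|}\sum_{\xi\in I}g(\{w\in W:w\xi=\xi\}),
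$$

where the supremum is over actions of the free group on finite nonempty sets $I$. In [12] a test is a rational distribution on finitely many Boolean scores. Averaging them gives the form used here.

We may enlarge $W$ to a ball of positive radius about the identity $e$. Put $k=|W|$ and fix a prime

$$
p\ge2^{12k^2M}.
$$

### 5.1. The specification

A *label* is a map $\lambda:W\to[1;k]$. Put $\operatorname{Fix}\lambda=\{w:\lambda(w)=\lambda(e)\}$. A letter of any of the three controllers consists of:

- a family of labels $(\ell_w)_{w\in W}$ such that $\ell_w(w)=\ell_e(e)$ for all $w$;
- a vector in $\mathbb F_p^W$.

A letter of the first controller also carries $g(\operatorname{Fix}\ell_e)$ unconstrained bits.

Let $I=[0;T-1]$ and $\Omega=W\times I$. We call $\{w\}\times I$ the *track* $w$. A joint word of length $T$ determines three labelings of $\Omega$ and three vectors $a,b,c\in\mathbb F_p^\Omega$.

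The word belongs to $K_{\mathcal T}$ if the three labelings coincide and the following equations hold in $\mathbb F_p$. Here $\ell_{w,t}$ is the common label of $(w,t)$, and products of vectors are coordinatewise.

**(K1)** For every $v\in\{\mathbf 1,a,b,ab\}$, we have $\langle v,c\rangle=0$.

**(K2)** For the same four vectors $v$, every $w\in W$ and every label $\lambda$,

$$
\sum_{t:\ \ell_{w,t}=\lambda}v(w,t)=\sum_{t:\ \ell_{e,t}=\lambda}v(e,t).
$$

**(K3)** Whenever $\gamma\in\Gamma$ and $w,\gamma w\in W$,

$$
\sum_t\big(a(w,t)\,b(e,t)-a(\gamma w,t)\,b(\gamma,t)\big)=0.
$$

**(K4)** For every $w\in W$,

$$
\sum_{t:\ w\in\operatorname{Fix}\ell_{e,t}}\big(a(w,t)-a(e,t)\big)\,b(e,t)=0.
$$

Each of these finitely many equations says that a sum over time of a fixed function of the joint letter vanishes modulo $p$. Hence $K_{\mathcal T}$ is regular, and an automaton for it can be computed from $\mathcal T$.

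### 5.2. Its optimal permissiveness

**Theorem 5.1.** *For every subgroup test $\mathcal T$,*

$$
h(K_{\mathcal T})=(k+1)\log p+M\operatorname{val}(\mathcal T).
$$

*Proof.* **Lower bound.** Take an action on $I$. The graph joining $\xi$ to each $w\xi\ne\xi$, $w\in W$, has degree less than $k$. It therefore has a proper coloring $\chi:I\to[1;k]$. The label $\lambda_\xi(w)=\chi(w\xi)$ satisfies $\operatorname{Fix}\lambda_\xi=\{w:w\xi=\xi\}$.

Partition $\Omega$ into the $T$ classes $\{(w,w\xi):w\in W\}$, and give all points of the class of $\xi$ the label $\lambda_\xi$. The letters are valid, since $\ell_{w,t}(w)=\chi(t)$ for all $w$.

Let $a$ and $b$ range over the vectors that are constant on classes. Let $c$ range over the orthogonal complement of that space, and leave the additional bits free. Then (K1) holds. Condition (K2) holds because each class has one label and one point on each track. The substitution $t\mapsto\gamma t$ in the second term proves (K3), and each summand of (K4) vanishes.

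The logarithm of the size of this box is

$$
\big(2T+(k-1)T\big)\log p+\sum_\xi g(\{w:w\xi=\xi\}).
$$

Disjoint unions of copies of the action give arbitrarily large $T$. This proves the lower bound.

**Upper bound.** Let $B\subseteq K_{\mathcal T}$ be a box of length $T$. Because $B$ is a product, all its words have the same labeling. Let $X_1,X_2,X_3$ be the linear spans of the vectors $a,b,c$ that occur in $B$, and put $G=\sum_tg(\operatorname{Fix}\ell_{e,t})$. Then

$$
\log|B|\le(\dim X_1+\dim X_2+\dim X_3)\log p+G.\tag{7}
$$

*Step 1: a partition of $\Omega$.* Let $\bar X_i=X_i+\mathbb F_p\mathbf 1$, and let $C=\bar X_1\bar X_2$ be the span of all products. The space $C$ is spanned by $\mathbf 1$ and the occurring vectors $a$, $b$ and $ab$. Hence every vector of $C$ satisfies the equations in (K2), and (K1) gives

$$
\dim X_3\le kT-\dim C.
$$

Let $A=\{v:vC\subseteq C\}$. This is a subalgebra of $\mathbb F_p^\Omega$ containing $\mathbf 1$, so it consists of the vectors constant on the classes of a partition of $\Omega$. Let $r=\dim A$ be the number of classes. Since $\mathbf 1\in C$, we have $A\subseteq C$.

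For $i=1,2$, put $Y_i=A\bar X_i$ and $d_i=\dim Y_i-\dim X_i\ge0$. Then $A\subseteq Y_i$ and $Y_1Y_2=C$. Theorem A.1 gives $\dim Y_1+\dim Y_2\le\dim C+r$. Consequently,

$$
\dim X_1+\dim X_2+\dim X_3\le(k+1)T-\delta,\qquad \delta:=(T-r)+d_1+d_2.\tag{8}
$$

*Step 2: permutations.* Apply (K2) to the indicator of a class. For each label, the numbers of points of the class with that label on the different tracks are congruent modulo $p$. If one of these numbers is at least $p$, the class has at least $p\ge2k$ points. Otherwise the numbers are equal across tracks.

Thus each class either has at least $2k$ points, or has exactly one point on each track and a single label. Call the latter classes *transversal*, and let $r'$ be their number. From $kT\ge kr'+2k(r-r')$ we get

$$
r\le T,\qquad T-r'\le2(T-r)\le2\delta.\tag{9}
$$

In particular, $\delta\ge d_1+d_2\ge0$.

Let $R\subseteq I$ be the set of $\xi$ for which $(e,\xi)$ lies in a transversal class. Write that class as $\{(w,\pi_w\xi):w\in W\}$. Each $\pi_w$ is injective on $R$. Extend it to a permutation of $I$, taking $\pi_e$ to be the identity.

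*Step 3: relations.* Let $A_0\subseteq A$ be spanned by the indicators of the transversal classes. Since $A_0\subseteq Y_i$, the subspace $A_0\cap X_i$ has codimension at most $d_i$ in $A_0$. The bilinear forms in (K3) and (K4) vanish on $X_1\times X_2$. Their restrictions to $A_0\times A_0$ therefore have rank at most $d_1+d_2\le\delta$.

In the basis of indicators, indexed by $\xi,\zeta\in R$, their matrices have entries

$$
[\pi_w\xi=\zeta]-[\pi_{\gamma w}\xi=\pi_\gamma\zeta]
$$

and

$$
[w\in\operatorname{Fix}\ell_{e,\zeta}]\,\big([\pi_w\xi=\zeta]-[\xi=\zeta]\big),
$$

respectively. Extend these matrices to $I\times I$ by the same formulas. By (9), this adds at most $2\delta$ rows and $2\delta$ columns, so each extended matrix has rank at most $5\delta$.

Each row and each column has at most two nonzero entries. The supports of a basis of rows cover all nonzero columns, and likewise with rows and columns exchanged. So each matrix has at most $10\delta$ nonzero rows and at most $10\delta$ nonzero columns.

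There are at most $k(|\Gamma|+1)\le k^2$ matrices. Discard the points outside $R$, the indices of nonzero rows of the first kind of matrix, and the indices of nonzero columns of the second kind. At most $12k^2\delta$ points are discarded. Every remaining $\xi$ satisfies

$$
\pi_{\gamma w}\xi=\pi_\gamma\pi_w\xi\quad\text{whenever }\gamma\in\Gamma\text{ and }w,\gamma w\in W,\tag{10}
$$

$$
\pi_w\xi=\xi\quad\text{whenever }w\in\operatorname{Fix}\ell_{e,\xi}.\tag{11}
$$

*Step 4: the action.* Let each generator $\gamma$ act on $I$ by $\pi_\gamma$, and fix a remaining point $\xi$. Induction on word length, using (10) for generators and for their inverses, gives $w\xi=\pi_w\xi$ for all $w\in W$.

The converse of (11) also holds. If $\pi_w\xi=\xi$, then $(w,\xi)$ and $(e,\xi)$ lie in the same transversal class and carry the same label $\lambda$. Validity of the letter at time $\xi$ then gives $\lambda(w)=\lambda(e)$.

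Hence $\operatorname{Fix}\ell_{e,\xi}=\{w\in W:w\xi=\xi\}$ at every remaining point, and

$$
G\le TM\operatorname{val}(\mathcal T)+12k^2M\delta.
$$

Together with (7) and (8), this yields

$$
\log|B|\le T\big((k+1)\log p+M\operatorname{val}(\mathcal T)\big)-\delta\,(\log p-12k^2M).
$$

The subtracted term is nonnegative by the choice of $p$. ∎

**Corollary 5.2.** *No algorithm, given a regular language $K$ over a product of three finite alphabets and a rational $\varepsilon>0$, returns a number within $\varepsilon$ of $h(K)$.*

*Proof.* By Theorem 5.1, such an algorithm would approximate sofic values. This contradicts Theorem A.2. ∎

**Corollary 5.3.** *Fix any network that satisfies Assumptions 2.1 and 3.2 and has $|U_i|\ge2$ for at least three indices $i$. There are $\theta$ and $Y_Q$ such that, with $\theta'=2\theta$, no algorithm computes a number satisfying (1) for all regular $L_Q\subseteq Y_Q^*$ and all rational $\varepsilon>0$.*

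*Proof.* Encode the three alphabets of $K_{\mathcal T}$ injectively by words of a common length $n$ over three such sets $U_i$. Require every other controller to apply a fixed input. The resulting language $K\subseteq U^*$ is regular, and its boxes correspond bijectively to those of $K_{\mathcal T}$. Hence $h(K)=h(K_{\mathcal T})/n$.

Proposition 3.3 gives a specification with $K_\theta=K_{2\theta}=K$. A number satisfying (1) then approximates $h(K)$ within $\varepsilon$, which again contradicts Theorem A.2. ∎

**Remark 5.4.** The boxes in the lower bound can be concatenated, so block controllers do approach $h(K_{\mathcal T})$. However, no computable function of $\mathcal T$ and $\varepsilon$ bounds the block length needed to come within $\varepsilon$.

## 6. Comparison with centralized control

A centralized controller may allow all of $K$. Its permissiveness is the entropy of $K$, which for an infinite regular language is the logarithm of the spectral radius of an integer matrix [20].

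If the local controllers agree beforehand on $n_T$ bits, they select one of at most $2^{n_T}$ boxes. They can then produce at most $2^{n_T}\beta_T(K)$ words in total. Thus $h(K)$ remains the optimal rate when $o(T)$ bits of agreement are allowed.

The centralized rate can be compared exactly with the logarithm of an integer. This already fails for two controllers, so the tolerance $\varepsilon$ in Section 4 cannot be replaced by an exact test.

**Proposition 6.1.** *For $N=2$, it is undecidable whether a prefix-closed regular $K$ satisfies $h(K)\le\log n$ for a given integer $n\ge1$.*

*Proof.* Let $(M_\sigma)$ be a finite family of nonnegative integer matrices with joint spectral radius $\varrho$. The first controller writes indices $\sigma$. The second writes tuples $(\sigma,i,j,l)$ with $1\le l\le M_\sigma(i,j)$. Let $K$ require that the two sequences of indices agree and that the pairs $(i,j)$ form a path.

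A box has a single index sequence. The largest box with a given sequence has as many words as the sum of the entries of the corresponding matrix product. Hence $h(K)=\log\max(1,\varrho)$.

Blondel and Tsitsiklis [18] proved that it is undecidable whether a finite family of nonnegative rational matrices has joint spectral radius at most $1$. Clearing denominators gives the claim. ∎

## 7. An illustrative example

The building considered in [1] has $N\ge3$ rooms on a ring. With the parameters used there, the temperatures satisfy

$$
x_i(t+1)=(0.055-0.09u_i)\,x_i+0.45\,(x_{i-1}+x_{i+1})-0.045+4.5\,u_i,
$$

where $u_i\in0.025\,\mathbb Z\cap[0,1]$.

On $\mathcal X=[-1,45]^N$, the right side lies in $[-1,42.93]$ for $u_i=0$ and in $[1.98,44.99]$ for $u_i=1$. It is affine in $u_i$ with slope at least $0.45$, and the dynamics contract by the factor $0.955$. Assumptions 2.1 and 3.2 therefore hold for every $x_0\in\mathcal X$.

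For this building and a rational $x_0\in\mathcal X$, Theorem 4.5 solves Problem 2.3 for safety, reach–avoid and periodic specifications. By Corollary 5.3, no algorithm solves it for all regular specifications, even with three rooms.

A small instance shows how optimality can link different time instants. Take three rooms and use only the inputs $0$ and $1$. Let $K$ require that each pair of heaters be on simultaneously an even number of times. By Proposition 3.3, this is the admissible language of a regular temperature specification.

- **Centralized control** has rate $3$, since any word can be completed to a word of $K$ by three more letters.
- **Local controllers whose allowed inputs depend only on time**, as in [1], have optimal rate $1$. Whenever one heater is free, the other two must be off.
- **Optimal control without agreement** has rate $3/2$. In any box, the spans over $\mathbb F_2$ of the three factors are pairwise orthogonal, so their dimensions sum to at most $3T/2$. The loop $\{00,11\}^3$ attains this bound.

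## 8. Conclusions

For open-loop controllers with finite input sets and regular admissible languages, the optimal permissiveness without agreement is computable for two controllers and uncomputable for three. For prefix-closed and quasi-aperiodic languages it is computable for any number of controllers. In all the computable cases, block controllers are nearly optimal among controllers with unrestricted memory.

Two questions remain open. The block lengths obtained in Theorem 4.4 are of tower type, and we do not know whether practical bounds exist. We also do not know whether block controllers approach the optimum for every regular language when $N\ge3$.

## Appendix

### Notation

The symbol $[a;b]$ denotes an integer interval, and $\|\cdot\|$ is the infinity norm. For a statement $E$, the number $[E]$ is $1$ if $E$ holds and $0$ otherwise. Logarithms have base two. The symbol $H$ denotes Shannon entropy. If a random variable $X$ always lies in a finite set $D$ determined by $Y$, then $H(X\mid Y)\le\mathbb E\log|D|$.

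For subspaces $Y,Y'\subseteq\mathbb F_p^\Omega$, the space $YY'$ is spanned by their coordinatewise products. A subalgebra containing $\mathbf 1$ and $v$ also contains the indicators $\mathbf 1-(v-j\mathbf 1)^{p-1}$ of the level sets of $v$. Every subalgebra containing $\mathbf 1$ is therefore the algebra of vectors constant on the classes of a partition.

### Results used in Section 5

**Theorem A.1** (Mirandola and Zémor [14]). *Let $\Omega$ be finite, and let $Y_1,Y_2\subseteq\mathbb F_p^\Omega$ be subspaces containing $\mathbf 1$. Put $C=Y_1Y_2$. Then*

$$
\dim Y_1+\dim Y_2\le\dim C+\dim\{v:vC\subseteq C\}.
$$

**Theorem A.2** (Bowen, Chapman, Lubotzky and Vidick [12], with [13]). *No algorithm, given a subgroup test and a rational $\varepsilon>0$, approximates its sofic value within $\varepsilon$.*

### Incremental stability implies Assumption 2.1

The hypotheses of [1] provide a continuous function $V$ and $\mathcal K_\infty$ functions $\underline\alpha,\rho,\sigma$ such that

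$$
V(x,x')\ge\underline\alpha(\|x-x'\|),\qquad |V(x,y)-V(x,z)|\le\sigma(\|y-z\|),
$$

$$
V(f(x,u),f(x',u))\le V(x,x')-\rho(V(x,x')),
$$

and $V(x,x)=0$. Put $c=\max_u\sigma(\|f(x_0,u)-x_0\|)$. Then

$$
V(f(x,u),x_0)\le V(x,x_0)-\rho(V(x,x_0))+c.
$$

Hence $\mathcal X=\{x:V(x,x_0)\le\rho^{-1}(c)+c\}$ is compact, contains $x_0$ and is invariant.

Along two trajectories in $\mathcal X$ with common inputs, the values $V_k$ of $V$ are nonincreasing and satisfy $k\rho(V_k)\le V_0$. For any bound $\bar V$ on $V$ over $\mathcal X\times\mathcal X$, we may therefore take $\mu_k=\underline\alpha^{-1}(\rho^{-1}(\bar V/k))$.
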